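\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\vt}{\vartheta}
\newcommand{\F}{\mathcal F}
\newcommand{\RR}{\mathbb R}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bf The Penalty of Posterior Averaging\\ and the Local Dimension of the Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The posterior averaging information criterion corrects the posterior mean of the log-likelihood by a penalty that counts parameters in a correctly specified regular model. We determine what this penalty counts without assuming differentiability. Throughout, the observations are independent draws from a member of the model, the prior is proper, and the model is compact in Hellinger distance and satisfies a third-moment condition that excludes moving discontinuities. If the model is doubling, then for every prior and prior-almost every true distribution, the exact penalty, averaged over the logarithm of the sample size, asymptotically equals the local Hellinger dimension of the prior, which may be fractional. We remove the averaging for locally homogeneous models, such as cusp regression, and for infinite-dimensional models in which the log Bayes factor of the truth against the model obeys a power law. Finally, wherever the posterior contracts at the root-$n$ rate in fourth moment, Plummer's effective number of parameters converges to a constant if and only if the rescaled posterior is asymptotically standard normal on a subspace of that dimension. In particular, the constant must be an integer.
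\end{abstract}

\section{Introduction}

An information criterion adds to a measure of fit a penalty for the size of the model. For a regular model that contains the truth, size means the number of parameters, both in the predictive criterion of Akaike (1973) and in the explanatory criterion of Schwarz (1978). Many Bayesian models are not regular: the parameters may be unidentified, the likelihood may have no derivative, or the prior may have no density. It has therefore become customary to report an effective number of parameters (Spiegelhalter et al., 2002; Plummer, 2002), which is rarely an integer. This practice raises two questions:
\begin{enumerate}
\item Which property of a Bayesian model does the penalty measure, when there is no Hessian matrix to invert?
\item When does the reported number settle down to a constant as the sample grows?
\end{enumerate}

The posterior averaging information criterion (PAIC; Zhou, 2020) is a natural setting for both. Its target and its measure of fit are averages over the posterior distribution. They involve no point estimate and no parametrization, so the exact penalty, which is the bias of one as an estimator of the other, remains meaningful outside regular models. Zhou (2020) evaluated it as a trace under smoothness conditions, and suggested that a modified penalty should exist for singular models.

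We answer both questions for independent observations from a member of a compact model, with a proper prior, under a third-moment condition on the likelihood ratios. The answer to the first is a dimension. Suppose that the model is doubling, meaning that every Hellinger ball is covered by a bounded number of balls of half the radius. Then, for every prior, at prior-almost every true distribution, and on average over $\log n$, the penalty is the exponent at which the prior mass of a small Hellinger ball around the truth decays. The answer to the second is that, under root-$n$ contraction in fourth moment, the effective number of parameters converges exactly when a Bernstein--von Mises theorem holds, and its limit is then an integer.

Section \ref{sec2} defines the penalty and reviews what is known about it. Section \ref{sec3} proves the dimension formula, gives two settings in which the penalty can be evaluated without averaging over sample sizes, and characterizes convergence. Section \ref{sec4} works out normal, logistic and infinite-dimensional examples. Section \ref{sec5} discusses the limits of the results. The supporting lemmas are proved in the supplemental materials.

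\section{Kullback-Leibler divergence and the effective number of parameters}\label{sec2}

Let $\{g_\theta:\theta\in\Theta\}$ be a jointly measurable family of positive densities with respect to a $\sigma$-finite measure $\nu$, and let $\pi$ be a prior probability on $\Theta$. We identify a parameter with its density. An unidentified parametric model is thus replaced by its set of densities, equipped with the image of the prior.

The observations $y_1,y_2,\ldots$ are independent with density $g_\theta$. We write $P_\theta,E_\theta$ for their law and expectation, and $P,E$ for the joint law in which $\theta$ is drawn from $\pi$. The $\sigma$-field of the first $n$ observations is $\F_n$. The symbol $\theta$ always denotes the truth, $\vt,\vt'$ denote independent posterior draws, and $\av{\cdot}_n$ is the average over these draws after $n$ observations.

Let $K(\theta,\vt)=\int g_\theta\log(g_\theta/g_\vt)\,d\nu$ and $L_n(\vt)=\prod_{i\le n}g_\vt(y_i)/g_\theta(y_i)$. The posterior averaged out-of-sample log-likelihood and its in-sample estimate are
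\[
\eta=\Big\langle\int g_\theta\log g_\vt\,d\nu\Big\rangle_n,\qquad
\hat\eta=\frac1n\sum_{i=1}^n\av{\log g_\vt(y_i)}_n .
\]
The difference $n(\hat\eta-\eta)$ contains the centered sum $\sum_i\{\log g_\theta(y_i)-E_\theta\log g_\theta(y_i)\}$, which is common to all candidate models. Removing it, we define the realized optimism and the bias by
\[
O_n=\av{\log L_n(\vt)+nK(\theta,\vt)}_n,\qquad b_n(\theta)=\frac1nE_\theta O_n .
\]
Thus $-2n\hat\eta+2nb_n(\theta)$ is unbiased for $-2n\eta$ whenever these terms are integrable. We call $nb_n(\theta)$ the exact penalty. Its observable counterpart is the effective number of parameters of Plummer (2002),
\[
p_n=n\av{K(\vt,\vt')}_n ,
\]
studied further by Plummer (2008) and van der Linde (2012). On the explanatory side, the basic quantity is the log Bayes factor of the truth against the model,
\[
\Lambda_n=-\log\int L_n\,d\pi .
\]
Its mean $I_n=E\Lambda_n$ is the mutual information between $\theta$ and the sample.

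For regular models with $p$ parameters, the criteria of Ando (2007) and Zhou (2020) are built on the trace $\tr(J^{-1}I)$ of the Hessian and score covariance matrices. They allow misspecification, and the trace equals $p$ when the model is correct. In that case also $\Lambda_n\sim(p/2)\log n$ (Clarke and Barron, 1990). For analytic singular models, Watanabe (2009, 2010) showed under his fundamental conditions that the penalty tends to twice the singular fluctuation, while $\Lambda_n/\log n$ tends to the real log canonical threshold. Wang and Yang (2026) use singular learning theory to bound the risk of Gibbs posteriors. Outside the analytic class, penalties have been computed for particular models, for example by Ninomiya (2015) for maximum likelihood estimation of change-points. Aminian et al.\ (2021) expressed the bias in general as a symmetrized Kullback-Leibler information.

The closest earlier results concern averages over the prior. Haussler and Opper (1997) showed in great generality that $I_n$ grows like one half of a metric dimension times $\log n$; see also Bialek et al.\ (2001). For a scalar normal mean, Wu and Verd\'u (2011) related the normalized Bayes risk, which in that model is $Ep_n$, to the information dimension of the prior. The prior average of our Theorem \ref{T1} is, to first order, close to these results. The new content is that the formula holds at individual true distributions, which is the sense in which an information criterion is required to be unbiased.

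\section{The penalty of posterior averaging}\label{sec3}

\subsection{Local dimension of a Bayesian model}

The existing evaluations of the penalty leave two gaps.

\noindent 1. They rest on a quadratic expansion or on a resolution of singularities. Neither is available for a general prior or for a likelihood that is not smooth in the parameter.

\noindent 2. They give sufficient conditions for the effective number of parameters to converge to a constant, but do not say whether any regularity is necessary.

To work without a parametrization, put $s_\theta=\sqrt{g_\theta}\in L^2(\nu)$ and $h(\theta,\vt)=\|s_\theta-s_\vt\|$, and let $B(\theta,r)$ be the closed ball for $h$. For real $t\ge1$ define
\[
\phi_t(\theta)=-\log\pi\{B(\theta,t^{-1/2})\}.
\]
The lower and upper limits of $2\phi_t(\theta)/\log t$ as $t\to\infty$ are the lower and upper local dimensions of the prior, $\underline d(\theta)$ and $\overline d(\theta)$. We also use the third moment
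\[
R(\theta,\vt)=\int|g_\theta-g_\vt|\log^2(g_\theta/g_\vt)\,d\nu .
\]
Our conditions are the following.
\begin{description}
\item{C1}: $\Theta$ is compact for $h$, and $R\le Ah^{2+\alpha}$ on $\Theta\times\Theta$ for some $A<\infty$ and $0<\alpha\le1$.
\item{C2}: The model is doubling: for some $D<\infty$, every ball of radius $2r$ is covered by $D$ balls of radius $r$.
\item{C3}: $2\phi_t/\log t$ converges in $L^1(\pi)$ to a function $d$.
\end{description}
Condition C1 is assumed throughout. It is a Lyapunov condition on small log-likelihood ratios and involves no derivative. Conditions C2 and C3 are alternatives, and neither C1 nor C2 restricts the prior.

The proofs use the posterior mean $\bar s_k=\av{s_\vt}_k$ and the variables
\[
q_k=\av{K(\vt,\vt')}_k,\qquad u_k=2\|s_\theta-\bar s_k\|^2,\qquad v_k=E(u_k\mid\F_k).
\]
Thus $p_k=kq_k$, and
\begin{equation}\label{uv}
\av{h^2(\vt,\vt')}_k=v_k,\qquad \av{h^2(\theta,\vt)}_k=(u_k+v_k)/2 .
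\end{equation}

\subsection{The dimension formula}

The ratio $\sum_{n\le N}b_n(\theta)/\log N$ is asymptotically the average of the penalties $nb_n(\theta)$ with weights $1/n$. The following theorem identifies it.

\begin{theorem}\label{T1}
(a) Assume C1 and C2. There is a constant $C$, depending only on $A,\alpha,D$, such that for every prior and all integers $1\le M<N$,
\begin{equation}\label{window}
\int\Big|\sum_{M<n\le N}b_n(\theta)-2\log\frac{\pi\{B(\theta,M^{-1/2})\}}{\pi\{B(\theta,N^{-1/2})\}}\Big|\,\pi(d\theta)\le C\sqrt{1+\log(N/M)} .
\end{equation}
Moreover, for $\pi$-almost every $\theta$,
\begin{equation}\label{ae}
\sum_{n\le N}b_n(\theta)=2\phi_N(\theta)+o(\log N),\qquad
\sum_{n\le N}\frac{p_n}{n}=2\phi_N(\theta)+o(\log N),
\end{equation}
the second relation holding $P_\theta$-almost surely and in $L^1(P_\theta)$. Hence the logarithmic averages of $nb_n(\theta)$ and of $p_n$ have lower limit $\underline d(\theta)$ and upper limit $\overline d(\theta)$.

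(b) Assume C1 and C3. Then $\sum_{n\le N}b_n/\log N\to d$ in $L^1(\pi)$, and both $\sum_{n\le N}(p_n/n)/\log N$ and $2\Lambda_N/\log N$ converge to $d(\theta)$ in $L^1(P)$.
\end{theorem}

\begin{proof}
(a) Write $X\simeq Y$ when $E|X-Y|\le C\{1+\log(N/M)\}^{1/2}$. With sums over $M\le k<N$, we claim that
\begin{equation}\label{chain}
\sum q_k\simeq2\sum v_k\simeq2\sum u_k\simeq2(\Lambda_N-\Lambda_M)\simeq2(\phi_N-\phi_M).
\end{equation}
Lemma \ref{L3} gives
\begin{equation}\label{mom}
E\|s_\theta-\bar s_k\|^4\le Ck^{-2},\qquad Eq_k^2\le Ck^{-2},
\end{equation}
and shows that the remainder $\varepsilon_N$ in Lemma \ref{L4} is bounded. The first and third relations in (\ref{chain}) then follow from Lemma \ref{L4}(ii) and (iii), and the last from Lemma \ref{L5}.

For the second relation let $\zeta_k=u_k-v_k$, which is orthogonal to every square integrable $\F_k$-measurable variable. For $k\le l$,
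\[
E\zeta_k\zeta_l=E\{(u_k-2\|\bar s_l-\bar s_k\|^2)\zeta_l\}.
\]
The first factor is at most $2\|s_\theta-\bar s_l\|(2\|s_\theta-\bar s_k\|+\|s_\theta-\bar s_l\|)$ in absolute value. By (\ref{mom}) its $L^2$ norm is at most $C(kl)^{-1/2}$, and that of $\zeta_l$ is at most $C/l$. Therefore
\[
E\Big(\sum\zeta_k\Big)^2\le C\sum_{M\le k\le l<N}k^{-1/2}l^{-3/2}\le C\{1+\log(N/M)\},
\]
which proves (\ref{chain}). Taking the conditional expectation given $\theta$ and applying Lemma \ref{L4}(i) gives (\ref{window}).

For (\ref{ae}), let $Q_N=\sum_{k<N}q_k$, $X_N=|Q_N-2\phi_N|$ and $N_j=\lceil\exp(j^4)\rceil$. Since $Q_N$ and $\phi_N$ are nondecreasing,
\[
\max_{N_j\le N\le N_{j+1}}X_N\le X_{N_j}+X_{N_{j+1}}+(Q_{N_{j+1}}-Q_{N_j}).
\]
By (\ref{chain}) with $M=1$ we have $EX_{N_j}\le Cj^2$, and by (\ref{mom}) the last term has $L^2$ norm at most $Cj^3$. After division by $j^4$, the first two terms have summable means and the last has summable second moments. For almost every $\theta$ it follows that $X_N/\log N\to0$, both $P_\theta$-almost surely and in $L^1(P_\theta)$. As $q_k$ is bounded, this is the second relation in (\ref{ae}). The martingale $Y_N$ of Lemma \ref{L4}(i) is bounded in $L^2(P)$, so $E_\theta\sup_N|Y_N|<\infty$ for almost every $\theta$. The first relation follows.

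(b) Lemma \ref{L5} gives $\Lambda_N/\log N\to d(\theta)/2$ in $L^1(P)$. Thus $I_N=O(\log N)$, and $\varepsilon_N=o(\log N)$ by Lemma \ref{L3}. By Lemma \ref{L4}(iii), $\sum_{k<N}u_k/\log N$ has the same limit. Since $\theta$ is $\F_\infty$-measurable by Lemma \ref{L3}, Lemma \ref{L6} transfers this limit to $\sum_{k<N}v_k/\log N$. Lemma \ref{L4}(i) and (ii) complete the proof.
\end{proof}

The theorem has three consequences. First, under C1 and C2, at almost every $\theta$ where $nb_n(\theta)$ has a limit, the local dimension exists and equals that limit. No other constant can serve as an asymptotically unbiased penalty. Second, the bound (\ref{window}) is uniform in the prior and depends on the window only through $N/M$. It therefore applies to priors whose dimension changes with the scale. Third, in (b) the same function $d$ is both the predictive penalty and the coefficient of $\log n$ in $2\Lambda_n$. In this averaged sense, the agreement between the parameter counts of Akaike and Schwarz does not depend on regularity.

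\subsection{Criteria at a single sample size}

The average over sample sizes can be dropped when the model looks the same at all small scales and at all nearby points.

\begin{theorem}\label{T2}
Assume C1. Let $\Theta$ be a compact box in $\RR^p$, let $\pi$ have a continuous positive density, and let $\theta$ be an interior point. Suppose that, for some $H_1,\ldots,H_p\in(0,1]$,
\begin{description}
\item{C4}: $h^2(\vt,\vt')\asymp\sum_j|\vt_j-\vt_j'|^{2H_j}$ on $\Theta\times\Theta$;
\item{C5}: with $S_t=\diag(t^{-1/(2H_j)})$, there is a function $\omega$ such that, for all $z,z'\in\RR^p$,
\[
4t\,h^2(\theta+S_tz,\theta+S_tz')\to\omega(z-z')\qquad(t\to\infty).
\]
\end{description}
Then $nb_n(\theta)\to d=\sum_{j=1}^p1/H_j$.
\end{theorem}

\begin{proof}
By C4, every ball of radius $r\le2$ has prior mass of order $r^d$. Lemma \ref{L8} gives
\begin{equation}\label{ui}
\sup_nE_\theta\av{n^2h^4(\theta,\vt)+\log^2L_n(\vt)}_n<\infty .
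\end{equation}
By C4 and C5, $\omega(z)\asymp\sum_j|z_j|^{2H_j}$ and $\omega(S_t^{-1}z)=t\omega(z)$. The kernel $\{\omega(z)+\omega(z')-\omega(z-z')\}/2$ is a limit of Gram kernels. It is thus the covariance of a centered Gaussian field $W$, which has a continuous version by Kolmogorov's criterion. Scaling gives $E\sup_{\omega(z)\le2^k}|W(z)|=C2^{k/2}$, so $W(z)=o(\omega(z))$ almost surely as $|z|\to\infty$. Put $\lambda=W-\omega/2$ and $Z=\int e^{\lambda(z)}dz$, and let $\av{\cdot}$ be the average under the density $e^\lambda/Z$.

Write $\vt=\theta+S_nz$. By Lemmas \ref{L1} and \ref{L7}(a), $nK(\theta,\vt)\to\omega(z)/2$, and the finite-dimensional laws of $\log L_n(\vt)$ converge to those of $\lambda$. The prior conditioned on $z$ lying in a fixed box $U$ converges in total variation to the uniform law on $U$. Let $\chi$ be bounded and continuous. Apply Lemma \ref{L7}(b) and (c) to $L_n$ and to $\chi(\log L_n,nK)L_n$. This shows that the posterior mean of $\chi(\log L_n,nK)$ given $z\in U$ converges in law to the $\av{\cdot}$-mean of $\chi(\lambda,\omega/2)$ given $z\in U$. By (\ref{ui}) we may let $U$ increase to $\RR^p$.

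Hence the law of $(\log L_n,nK)$ under $E_\theta\av{\cdot}_n$ converges to that of $(\lambda,\omega/2)$ under $E\av{\cdot}$. The second moments are bounded, by (\ref{ui}) and $K\le Ch^2$. Therefore $E\av{|W|+\omega}<\infty$ and
\[
nb_n(\theta)\to E\av{\lambda+\omega/2}=E\av W .
\]

Two invariances determine this constant. Fix $z$ and reweight the law of $W$ by $e^{\lambda(z)}$. The covariance is unchanged, and the mean of $\lambda(z')$ becomes $\{\omega(z)-\omega(z'-z)\}/2$. So $\lambda(z+\cdot)-\lambda(z)$ now has the original law of $\lambda$, and
\[
E\{\lambda(z)e^{\lambda(z)}/Z\}=-E\{\lambda(-z)e^{\lambda(-z)}/Z\}.
\]
Integrating over $z$ gives $E\av\lambda=0$, that is, $E\av\omega=2E\av W$.

Next let $Z_t=\int\exp(\sqrt t\,W-t\omega/2)\,dz$. By scaling, $Z_t$ has the law of $t^{-d/2}Z$, and $t\,\partial_t\log Z_t$ has the law of $\av{W-\omega}/2$. The second fact shows that $\log Z_e-\log Z_1$ is integrable with mean $E\av{W-\omega}/2$. The first shows that this mean is $-d/2$, because an integrable difference of two identically distributed variables has mean zero. Thus $E\av\omega-E\av W=d$, and so $E\av W=d$.
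\end{proof}

The passage to a limiting likelihood field follows the method of Ibragimov and Has'minskii (1981). For fractional Brownian motion, moment identities of the kind used in the last two paragraphs were studied by Novikov et al.\ (2014). Under the conditions of Theorem \ref{T2}, the criterion
\begin{equation}\label{crit}
\mathrm{PAIC}_d=-2\sum_{i=1}^n\av{\log g_\vt(y_i)}_n+2\sum_{j=1}^p\frac1{H_j}
\end{equation}
has bias $o(1)$ for $-2n\eta$. A smooth coordinate has $H_j=1$ and receives Akaike's penalty.

The averaging can also be dropped when the dimension is infinite and $\Lambda_n$ obeys a power law. In that case the result concerns the realized optimism as well as its mean.

\begin{theorem}\label{T3}
Assume C1, and suppose that $\Lambda_n/n^\gamma\to c(\theta)$ in $L^1(P)$ for some $0<\gamma<1$ and some function $c$. Then
\[
O_n/n^\gamma\to2\gamma c(\theta)\qquad\text{and}\qquad p_n/n^\gamma\to2\gamma c(\theta)\qquad\text{in }L^1(P).
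\]
\end{theorem}

\begin{proof}
All limits of random variables are in $L^1(P)$. Lemmas \ref{L3} and \ref{L4}(iii) give $N^{-\gamma}\sum_{k<N}u_k\to c(\theta)$. Since $\bar s_k=E(s_\theta\mid\F_k)$, the means $\mu_k=Eu_k$ satisfy $\mu_n-\mu_k=2E\|\bar s_k-\bar s_n\|^2\ge0$ for $k\ge n$. The monotone density theorem gives $n^{1-\gamma}\mu_n\to\gamma Ec(\theta)$. By the Cauchy--Schwarz inequality, $E|u_k-u_n|\le2\{\mu_n(\mu_n-\mu_k)\}^{1/2}$. Consequently, for $0<\delta<1$,
\[
\limsup_n\ \max_{n\le k\le(1+\delta)n}n^{1-\gamma}E|u_k-u_n|\le C\sqrt\delta .
\]
The average of $n^{1-\gamma}u_k$ over this range tends to $c(\theta)\{(1+\delta)^\gamma-1\}/\delta$. Letting $\delta\to0$ gives $n^{1-\gamma}u_n\to\gamma c(\theta)$. Since $E\{c(\theta)\mid\F_n\}\to c(\theta)$, also $n^{1-\gamma}v_n\to\gamma c(\theta)$.

Lemma \ref{L3}(a) gives $E\av{R(\theta,\vt)}_n=o(n^{\gamma-1})$. By Lemma \ref{L1} and (\ref{uv}),
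\[
p_n=2nv_n+o(n^\gamma),\qquad n\av{K(\theta,\vt)}_n=n(u_n+v_n)+o(n^\gamma).
\]
Finally, $\av{\log L_n}_n=E(\Lambda_n\mid\F_n)-\Lambda_n=o(n^\gamma)$.
\end{proof}

Under these hypotheses, $-2n\hat\eta+2p_n$ estimates the realized value of $-2n\eta$, apart from the centered sum common to all models, with error $o(n^\gamma)$. Where $c(\theta)>0$, this error is negligible relative to the penalty.

\subsection{Convergence of the effective number of parameters}

For $c\ge0$, let $\mathcal W_n(c)$ be the infimum, over $c$-dimensional subspaces of $L^2(\nu)$, of the quadratic Wasserstein distance between the posterior law of $2\sqrt n(s_\vt-\bar s_n)$ and the standard normal law on the subspace. Put $\mathcal W_n(c)=\infty$ if there is no such subspace, in particular if $c$ is not an integer. The statement $\mathcal W_n(c)\to0$ is a Bernstein--von Mises theorem written without a parametrization. The next result holds at any individual $\theta$ satisfying its contraction hypothesis.

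\begin{theorem}\label{T4}
Assume C1. Let the prior be arbitrary, and let $\theta$ be such that $n^2\av{h^4(\theta,\vt)}_n$ is bounded in $P_\theta$-probability. For a real number $c\ge0$, the following are equivalent:
\begin{description}
\item{(i)} $p_n\to c$ in $P_\theta$-probability;
\item{(ii)} $c$ is an integer and $\mathcal W_n(c)\to0$ in $P_\theta$-probability.
\end{description}
\end{theorem}

\begin{proof}
Let $\tilde p_n=2nv_n$, the total posterior variance of $x=2\sqrt n(s_\vt-s_\theta)$. By Lemma \ref{L1},
\[
|p_n-\tilde p_n|\le Cn\av{h^4(\theta,\vt)}_n^{(2+\alpha)/4}\to0
\]
in probability. Hence (ii) implies (i).

Assume (i), and suppose that $P_\theta\{\mathcal W_n(c)>\epsilon\}>\epsilon$ along a subsequence, for some $\epsilon>0$. By a diagonal argument, for all large $n$ in the subsequence we can fix a data set of size $n$, with posterior $\rho_n$, so that
\begin{itemize}
\item $\mathcal W_n(c)>\epsilon$ and $\int\|x\|^4d\rho_n\le C$;
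\item for every integer $t\ge1$, $\tilde p_{(1+t)n}\to c$ in probability over $tn$ further observations.
\end{itemize}

\emph{Step 1: a limit of the posteriors.} Write $x=(x_j)$ in an orthonormal system of eigenvectors of $\int x\otimes x\,d\rho_n$, with eigenvalues $\tau_{n1}\ge\tau_{n2}\ge\cdots$. Along a further subsequence, $((x_j)_j,\|x\|^2)$ converges in law in $\RR^\infty\times\RR$. The limit has the form $(x,\|x\|^2+a)$ with $x\in\ell^2$ and $a\ge0$. Let $\rho$ be the law of $(x,a)$, so that $\int(\|x\|^2+a)^2d\rho\le C$. The variable $a$ records length that escapes into ever more directions, as in the representation of Dovbysh and Sudakov (1982). For two independent draws from $\rho_n$,
\[
E\Big(\sum_{j>J}x_jx'_j\Big)^2=\sum_{j>J}\tau_{nj}^2\le C/J .
\]
Hence the Gram matrix of $k$ draws from $\rho_n$ converges in law to $(x^i\cdot x^l+a^i1\{i=l\})_{i,l\le k}$, where the pairs $(x^i,a^i)$ are independent with law $\rho$.

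\emph{Step 2: the effect of further data.} Let $W_t(x)=\sum_jx_jW_{t,j}$ for independent standard Brownian motions $W_{\cdot,j}$. Put $\mathcal L_t(x)=\exp\{W_t(x)-t\|x\|^2/2\}$, and let $\rho^t$ be the probability proportional to $\mathcal L_t\rho$. Let $L$ be the likelihood ratio of the $tn$ further observations. By Lemma \ref{L7}(a), its values at the $k$ draws converge in law, jointly with the Gram matrix, to
\[
L^i=\mathcal L_t(x^i)\exp(\sqrt{ta^i}\,\xi_i-ta^i/2),
\]
with independent standard normal $\xi_i$. By Lemma \ref{L7}(b), the fourth moment bound and $E_\theta L=1$, the variable $(1+\|x\|^2)L$ is uniformly integrable under $\rho_n\otimes P_\theta$. Now let $k\to\infty$, using Lemma \ref{L7}(c) and the law of large numbers given $W_t$. The diagonal term $k^{-2}\sum_ia^i(L^i)^2$ vanishes because $\sqrt{a^i}L^i$ is integrable. We obtain the convergence in law
\[
\Big(\int L\,d\rho_n,\int\|x\|^2L\,d\rho_n,\Big\|\int xL\,d\rho_n\Big\|\Big)
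\to
\Big(\int\mathcal L_t\,d\rho,\int(\|x\|^2+a)\mathcal L_t\,d\rho,\Big\|\int x\mathcal L_t\,d\rho\Big\|\Big).
\]
The total variance of $x$ under the updated posterior is $\tilde p_{(1+t)n}/(1+t)$. Therefore
\begin{equation}\label{const}
\tr\Cov_{\rho^t}(x)+\int a\,d\rho^t=\frac c{1+t}\qquad\text{almost surely},\quad t=1,2,\ldots
\end{equation}
Multiply by $\int\mathcal L_t\,d\rho$ and take expectations. This gives $\int a\,d\rho\le c/(1+t)$ for all $t$, so $a=0$. It follows that the coordinate law of $x$ under $\rho_n$ converges to $\rho$ in quadratic Wasserstein distance on $\ell^2$.

\emph{Step 3: the limit is normal.} Shifting finitely many coordinates of $W_1$ gives an equivalent law, and tilts $\rho^1$ exponentially. So, almost surely, for every finitely supported rational vector $z$, the integral $\int(1+\|x\|^4)e^{z\cdot x}d\rho^1$ is finite and the tilt of $\rho^1$ by $e^{z\cdot x}$ has total variance $c/2$. Convexity and dominated convergence extend this to all finitely supported $z$. By Lemma \ref{L9}, $\rho^1$ is almost surely Gaussian.

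Condition on $W_1$, and let $\tau_j$ be the nonzero eigenvalues of the covariance of $\rho^1$. Then $\rho^t$ is the Gaussian measure proportional to $\exp\{(W_t-W_1)(x)-(t-1)\|x\|^2/2\}\rho^1$, and (\ref{const}) reads
\[
\sum_j\frac{\tau_j}{1+(t-1)\tau_j}=\frac c{1+t},\qquad t=1,2,\ldots
\]
Multiply by $t-1$ and let $t\to\infty$. By monotone convergence, $c$ is the number of nonzero eigenvalues, and so it is an integer. Both sides are now rational functions of $t$, and comparing their poles gives $\tau_j=1/2$ for all $j$.

As $\rho$ is equivalent to $\rho^1$, it lives on a $c$-dimensional affine subspace. On this subspace $W_1$ agrees almost everywhere with an affine function. Hence $\rho\propto\rho^1/\mathcal L_1$ is normal there with identity covariance. By Step 2, $\mathcal W_n(c)\to0$ along our subsequence, a contradiction.
\end{proof}

In a doubling model, the contraction hypothesis is not needed for integrality at typical parameters.

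\begin{corollary}\label{Cor}
Assume C1 and C2. For every prior and $\pi$-almost every $\theta$, if $p_n$ converges in $P_\theta$-probability to a finite constant $c$, then $c$ is an integer and $\underline d(\theta)\le c\le\overline d(\theta)$.
\end{corollary}

\begin{proof}
By Lemma \ref{L3}(b), $\sum_{t\ge0}2^{-t}n^2E_\theta\av{h^4(\theta,\vt)}_{(1+t)n}$ has bounded prior mean. By Fatou's lemma, for almost every $\theta$ it is bounded along a subsequence. The proof of Theorem \ref{T4} applies along that subsequence and shows that $c$ is an integer.

In the same way, (\ref{mom}) shows that $\sum_{n\le N}(E_\theta p_n^2/n)/\log N$ is bounded along a subsequence. For every $B>0$ we have $|p_n-c|\le\min(|p_n-c|,B)+(p_n-c)^2/B$. Hence the logarithmic average of $E_\theta p_n$ tends to $c$ along that subsequence. Now apply (\ref{ae}).
\end{proof}

This conclusion recalls the theorem of Marstrand (1964) that a measure on Euclidean space can have positive finite densities only in integer dimension.

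\section{Examples}\label{sec4}

\subsection{A case with a closed-form penalty}

Let $y_i\sim N_p(\theta,I)$, with $\theta$ in a compact subset of $\RR^p$. Then $h\asymp|\theta-\vt|$ and $R\le C|\theta-\vt|^3$, so C1 and C2 hold. Here $p_n$ is $n$ times the trace of the posterior covariance, and Stein's identity gives $nb_n(\theta)=E_\theta p_n$. Theorem \ref{T1} applies to every prior.

If the coordinates are independent mixtures of a point mass at zero and a uniform law, the averaged penalty tends to the number of nonzero coordinates of almost every $\theta$. If $p=1$ and $\pi$ is the Cantor distribution, it tends to $\log2/\log3$ at almost every $\theta$. In the second case, Corollary \ref{Cor} shows that $p_n$ itself converges to no constant at almost every $\theta$.

This model also shows that two of our restrictions are needed. For the uniform prior on $[0,1]$ and $\theta=0$, the local dimension is 1. But $nb_n(0)$ tends to the expected variance of a truncated unit normal law, which is less than 1. So Theorem \ref{T1} cannot hold at every $\theta$. For the prior density proportional to $e^{-1/\vt}$ on $(0,1]$ and $\theta=0$, the posterior is centered near $n^{-1/3}$, where its log density has curvature $3n\{1+o_P(1)\}$. Thus $p_n\to1/3$, and Theorem \ref{T4} fails without a contraction hypothesis.

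The same bounds on $h$ and $R$ hold on any compact subset of the interior of the natural parameter space of a minimal finite-dimensional exponential family. Theorem \ref{T1}(a) therefore covers every prior on a singular submodel of such a set, such as a latent class model whose cell probabilities are bounded away from zero.

\subsection{Bayesian logistic regression with a cusp}

Each observation consists of a covariate $x$, uniform on $[0,1]$, and a binary response with success probability $\xi(x)$, where
\[
\logit\xi(x)=\beta_0+\beta_1|x-\tau|^\kappa,\qquad 0<\kappa<1/2 .
\]
The exponent $\kappa$ is known. The prior has a continuous positive density on a compact box on which $\beta_1>0$ and $0<\tau<1$. The Fisher information for $\tau$ is infinite, so the trace formula does not apply.

Let $\delta$ be the difference between the logits of two members of the model. Then
\[
4h^2=\{1+O(\|\delta\|_\infty)\}\int\xi(1-\xi)\delta^2dx,\qquad R\le C\|\delta\|_\infty\|\delta\|_2^2 .
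\]
H\"older continuity gives $\|\delta\|_\infty\le C\|\delta\|_2^{2\kappa/(2\kappa+1)}$, so C1 holds. Shifting $\tau$ by $t$ changes $|x-\tau|^\kappa$ by a function whose squared $L^2$ norm is asymptotic to $c_\kappa|t|^{2\kappa+1}$, uniformly in $\tau$, where $c_\kappa=\int_\RR(|x-1|^\kappa-|x|^\kappa)^2dx$. Its $L^1$ norm is only $O(|t|)$, so it is asymptotically orthogonal to the two smooth directions. Together with identifiability and compactness, this gives C4 and C5 with $H=(1,1,\kappa+1/2)$ and
\[
\omega(z)=\int_0^1\xi(1-\xi)(z_1+z_2|x-\tau|^\kappa)^2dx+c_\kappa\beta_1^2\xi(\tau)\{1-\xi(\tau)\}|z_3|^{2\kappa+1}.
\]
By Theorem \ref{T2}, at every interior point,
\[
nb_n(\theta)\to2+\frac2{2\kappa+1}.
\]
For $\kappa=1/4$, the criterion (\ref{crit}) charges this three-parameter model for $10/3$ parameters.

\subsection{An infinite-dimensional model}

Let each observation be a sequence with independent $N(\theta_j,1)$ coordinates. Under the prior, let $\theta_j=j^{-s-1/2}\xi_j$, where $s>0$ and the $\xi_j$ are independent with a common bounded nondegenerate law. The support is compact in $\ell^2$, and C1 holds with $\alpha=1$.

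Here $\Lambda_n$ is a sum of independent terms, one for each scalar normal problem with signal-to-noise ratio $t=nj^{-2s-1}$. Such a term has a mean $I(t)\le\frac12\log(1+Ct)$ that increases with $t$, and a second moment at most $C\min\{t,\log^2(e+t)\}$. With $\gamma=1/(2s+1)$, it follows that $\Lambda_n/n^\gamma\to c=\int_0^\infty I(x^{-2s-1})dx$ in $L^2(P)$. By Theorem \ref{T3}, both $O_n$ and $p_n$ are asymptotic to $2\Lambda_n/(2s+1)$ in $P$-probability, whatever the law of the coefficients.

\section{Discussions and concluding remarks}\label{sec5}

Under our conditions, the penalty of posterior averaging at typical parameters is determined, on average over scales, by the prior mass of Hellinger balls. The number of parameters appears in regular models because it is the exponent of that mass. Regularity has a second role, which Theorem \ref{T4} isolates: under root-$n$ contraction, asymptotic normality is what makes the observable penalty converge. A fractional dimension can be the limit of its expectation or of its running average, while $p_n$ itself does not converge.

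Unlike the trace formula of Zhou (2020), our results require the truth to lie in the model and the prior to be proper. Under misspecification even a regular model has a penalty that depends on the truth through $\tr(J^{-1}I)$, so an extension would need more than a dimension. Theorem \ref{T1} says nothing about a prior-null set of parameters. That set typically contains the singular points of an analytic model, where the theory of Watanabe (2009) applies. Finally, C1 excludes threshold models, in which $R$ is of the same order as $h^2$. Some restriction on discontinuities is unavoidable, since $\eta=-\infty$ for the uniform distribution with an unknown endpoint and a positive prior density. A general description of the penalty for models with moving discontinuities remains open.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTAL MATERIALS}
\end{center}

\section*{Lemmas for the Proofs of Theorems \ref{T1}--\ref{T4}}

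\subsection*{Some important notations}

Condition C1 is in force. The letter $C$ denotes a finite constant that may change from line to line. Let $\bar g_k=\av{g_\vt}_k$ be the predictive density, and put
\[
e_k=\int g_\theta\log(g_\theta/\bar g_k)\,d\nu,\qquad
\varepsilon_N=\sum_{k<N}E\av{R(\theta,\vt)}_k .
\]
Sums over $k<N$ start at $k=0$. We have $\Lambda_N=\sum_{k<N}\log\{g_\theta(y_{k+1})/\bar g_k(y_{k+1})\}$, and hence $I_N=\sum_{k<N}Ee_k$. Under $P$ and given $\F_k$, the pairs $(\theta,\vt)$ and $(\vt,\vt')$ have the same law.

\subsection*{Proof of Lemmas}

\begin{lemma}\label{L1}
We have $|K-2h^2|\le CR$, $K\le Ch^2$ and $E_\theta|\log L_n(\vt)|\le nK(\theta,\vt)+2$. Moreover,
\[
|e_k-u_k|\le C\av{R(\theta,\vt)}_k,\qquad
\int g_\theta\log^2(g_\theta/\bar g_k)\,d\nu\le C\av{h^2(\theta,\vt)}_k .
\]
\end{lemma}

\begin{proof}
For $X>0$ put $w=\sqrt X-1$ and $r=|X-1|\log^2X$. Checking the ranges $X<1/2$, $1/2\le X\le2$ and $X>2$ gives
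\begin{equation}\label{point}
w^2\le C(r^{2/3}+r),\qquad X-1-\log X\le C(1+r),\qquad(\log X-2w)^2\le Cr .
\end{equation}
Let $X$ be random, write $\av\cdot$ for its expectation, and put $\sigma^2=\av{w^2}$ and $\tau=\av r$. We claim that
\[
|\av X-1-\log\av X-2\av w^2|\le C\tau,\qquad\log^2\av X\le C(\sigma^2+\tau).
\]
If $\tau$ exceeds a small absolute constant, the first claim follows from (\ref{point}) and Jensen's inequality. Otherwise $\sigma$ is small and $\sigma^3\le C\tau$, and it follows by Taylor expansion from $\av X-1=2\av w+\sigma^2$. For the second claim, $|\log\av X|\le\av{|\log X|}$ when $\av X\le1$, while $\log\av X\le2(\sqrt{\av X}-1)\le2\sigma$ when $\av X>1$.

Apply both claims to $X=g_\vt(y)/g_\theta(y)$, integrate against $g_\theta$, and use $R\le Ch^2$. This proves the displayed bounds in the lemma. The bounds on $K$ are the case of a point mass. Finally, $E_\theta(\log L_n)^+\le E_\theta L_n=1$.
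\end{proof}

The next inequality is of a type that goes back to Le Cam (1973); see also Walker (2004).

\begin{lemma}\label{L2}
Let $\pi_1,\pi_2$ be finite measures with masses $m_1,m_2$, concentrated on balls of radius $r$ whose centers are at distance $\Delta\ge2r$. Let $f_a=\int\prod_{i\le n}g_\vt(y_i)\,\pi_a(d\vt)$. Then
\[
\int\sqrt{f_1f_2}\,d\nu^n\le\sqrt{m_1m_2}\,\exp\{-n(\Delta-2r)^2/2\}.
\]
\end{lemma}

\begin{proof}
Hellinger balls in the set of all densities are convex. Given any past, the two predictive densities are therefore at distance at least $\Delta-2r$, and their affinity is at most $1-(\Delta-2r)^2/2$. Integrate out $y_n,\ldots,y_1$ in turn.
\end{proof}

\begin{lemma}\label{L3}
(a) We have $\sum_{k<N}Eu_k\le2I_N$, and $\theta$ is $\F_\infty$-measurable up to a $P$-null set. For every $\delta>0$,
\[
E\av{R(\theta,\vt)}_n\le A\delta^\alpha Eu_n+C_\delta e^{-n\delta^2/8},\qquad\varepsilon_N\le2A\delta^\alpha I_N+C_\delta .
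\]
(b) Under C2, $E\av{h^4(\theta,\vt)}_n\le Cn^{-2}$ and $\varepsilon_N\le C$, uniformly in the prior.
\end{lemma}

\begin{proof}
The conditional mean minimizes squared error, and squared Hellinger distance is at most Kullback-Leibler divergence. So $Eu_k\le2E\|s_\theta-\sqrt{\bar g_k}\|^2\le2Ee_k$.

Take a maximal $r$-separated set of centers, with mutual distances $\Delta_{ab}$. Partition $\Theta$ into cells $U_a$, each within distance $r$ of its center. Let $f_a$ correspond to the restriction of $\pi$ to $U_a$, and put $f=\sum_af_a$. If $\Delta_{ab}\ge2r$, Lemma \ref{L2} gives
\[
E\av{1\{\theta\in U_a,\vt\in U_b\}}_n=\int\frac{f_af_b}f\le\int\sqrt{f_af_b}
\le\frac{\pi(U_a)+\pi(U_b)}2\,e^{-n(\Delta_{ab}-2r)^2/2}.
\]
For $t\ge4$ it follows that
\begin{equation}\label{tail}
E\av{1\{h(\theta,\vt)>tr\}}_n\le\max_a\sum_{b:\,\Delta_{ab}\ge(t-2)r}e^{-n(\Delta_{ab}-2r)^2/2}.
\end{equation}
With $r=\delta/8$ and $t=8$, the right side is at most $C_\delta e^{-n\delta^2/8}$. Hence $Eu_n=E\av{h^2(\theta,\vt)}_n\to0$, so $s_\theta$ is a limit of the $\F_n$-measurable variables $\bar s_n$. Splitting $R\le Ah^{2+\alpha}$ at $h=\delta$ proves the rest of (a).

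Under C2, a ball of radius $jr$, $j\ge1$, contains at most $Cj^{\log_2D}$ centers. With $r=n^{-1/2}$, the right side of (\ref{tail}) is then at most $Ce^{-t^2/4}$. This gives the fourth moment bound, and hence $E\av R_n\le Cn^{-1-\alpha/2}$, which is summable.
\end{proof}

\begin{lemma}\label{L4}
(i) There is a martingale $Y_N$ under $P$, with $EY_N^2\le\varepsilon_N$, such that for almost every $\theta$,
\[
\Big|\sum_{n=1}^Nb_n(\theta)-\sum_{k<N}E_\theta q_k-E_\theta Y_N\Big|\le C .
\]
(ii) $\sum_{k<N}E|q_k-2v_k|\le C\varepsilon_N$.

\noindent(iii) For $0\le M<N$, with sums over $M\le k<N$,
\[
E\Big|\Lambda_N-\Lambda_M-\sum u_k\Big|\le C\varepsilon_N+C\Big(\sum Eu_k\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
(i) Put $l_\vt=\log(g_\vt/g_\theta)$ and $\kappa_n=E_\theta\av{K(\theta,\vt)}_n\le C$. By exchangeability, $b_n(\theta)=E_\theta\av{l_\vt(y_n)}_n+\kappa_n$. Also $E_\theta\av{l_\vt(y_n)}_{n-1}=-\kappa_{n-1}$. Hence
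\[
b_n(\theta)=E_\theta T_n+\kappa_n-\kappa_{n-1},\qquad T_n=\av{l_\vt(y_n)}_n-\av{l_\vt(y_n)}_{n-1}.
\]
By Bayes' formula,
\[
T_n=\frac{\av{\{g_\vt(y_n)-g_{\vt'}(y_n)\}\log\{g_\vt(y_n)/g_{\vt'}(y_n)\}}_{n-1}}{2\bar g_{n-1}(y_n)}\ge0 .
\]
Under $P$, the conditional density of $y_n$ given $\F_{n-1}$ is $\bar g_{n-1}$. So $E(T_n\mid\F_{n-1})=q_{n-1}$, and the expectations above are finite for almost every $\theta$. The Cauchy--Schwarz inequality and $\av{|g_\vt-g_{\vt'}|}_{n-1}\le2\bar g_{n-1}$ give $E(T_n^2\mid\F_{n-1})\le\av{R(\vt,\vt')}_{n-1}/2$. Take $Y_N=\sum_{n=1}^N(T_n-q_{n-1})$.

(ii) This follows from $|K-2h^2|\le CR$ and (\ref{uv}).

(iii) Given $\theta$, the sequence $\Lambda_N-\sum_{k<N}e_k$ is a martingale. By Lemma \ref{L1}, its increments have $P$-variance at most $CEu_k$, and $\sum_{k<N}E|e_k-u_k|\le C\varepsilon_N$.
\end{proof}

\begin{lemma}\label{L5}
Under C2, $E|\Lambda_n-\phi_n(\theta)|\le C$, uniformly in the prior. Under C3, $E|\Lambda_n-\phi_n(\theta)|=o(\log n)$.
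\end{lemma}

\begin{proof}
Let $r=n^{-1/2}$, and let $V$ be the prior average of $|\log L_n|$ over $B(\theta,r)$. Jensen's inequality gives $\Lambda_n\le\phi_n+V$, and Lemma \ref{L1} gives $EV\le C$. Therefore
\[
E|\Lambda_n-\phi_n|\le E\phi_n-I_n+C .
\]
We use the lower bound of Haussler and Opper (1997),
\[
I_n\ge E\psi_n(\theta),\qquad\psi_n(\theta)=-\log\int e^{-nh^2(\theta,\vt)/2}\,\pi(d\vt).
\]
To verify it, let $G=\int L_n^{1/2}d\pi$. Direct integration gives $E(e^{-\Lambda_n}/G)=1$. By Jensen's inequality, $-I_n\le E\log G\le E\log E_\theta G\le-E\psi_n$.

Under C2, use the partition of Lemma \ref{L3} with radius $r/2$. Each cell $U$ has diameter at most $r$, so $\int_U\pi(d\theta)/\pi\{B(\theta,r)\}\le1$. Counting cells as before,
\[
Ee^{\phi_n-\psi_n}=\iint\frac{e^{-nh^2(\theta,\vt)/2}}{\pi\{B(\theta,r)\}}\,\pi(d\theta)\pi(d\vt)
\le\sup_\vt\sum_Ue^{-n\,\mathrm{dist}^2(\vt,U)/2}\le C .
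\]
Hence $E\phi_n-E\psi_n\le C$.

Under C3, fix $0<\epsilon<1$. Splitting the integral that defines $\psi_n$ at $h^2=n^{\epsilon-1}$ gives $\psi_n\ge\min(\phi_{n^{1-\epsilon}},n^\epsilon/2)-\log2$. Thus $\liminf E\psi_n/\log n\ge(1-\epsilon)Ed(\theta)/2$, whereas $E\phi_n/\log n\to Ed(\theta)/2$. Let $\epsilon\to0$.
\end{proof}

\begin{lemma}\label{L6}
Let $x_k\ge0$ be integrable, and suppose that $\sum_{k<N}x_k/\log N\to c$ in $L^1$, where $c$ is $\F_\infty$-measurable. Then $\sum_{k<N}E(x_k\mid\F_k)/\log N\to c$ in $L^1$.
\end{lemma}

\begin{proof}
Fix $B>0$ and an integer $J$. Put $n_0=0$, $n_j=\lceil N^{j/J}\rceil$ and $\tau=(B/J)\log N$. In each block $n_{j-1}\le k<n_j$, reduce $x_k$ to $x_k'\ge0$ by capping the partial sums at $\tau$. Each capped block sum, divided by $\log N$, tends to $\min(c,B)/J$ in $L^1$. The mean of the total amount removed is $\{E(c-B)^++o(1)\}\log N$.

Let $A_j$ be the sum of $a_k=E(x'_k\mid\F_k)$ over block $j$. It is $\F_{n_j}$-measurable and, with sums restricted to the block,
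\[
EA_j^2\le2E\sum_ka_k\,E\Big(\sum_{l\ge k}x'_l\Bigm|\F_k\Big)\le2\tau^2 .
\]
So $\sum_j\{A_j-E(A_j\mid\F_{n_{j-1}})\}$ has $L^2$ norm at most $B\sqrt{2/J}\log N$. Moreover, $E(A_j\mid\F_{n_{j-1}})$ is the conditional mean of the capped block sum. For $j\ge2$, after division by $\log N$, it tends to $\min(c,B)/J$ by martingale convergence. For $j=1$ it lies in $[0,\tau]$. The upper limit of the $L^1$ error in the lemma is therefore at most $2E(c-B)^++B/J+B\sqrt{2/J}$. Let $J\to\infty$ and then $B\to\infty$.
\end{proof}

\begin{lemma}\label{L7}
Fix $\theta$ and an integer $t\ge1$, and put $x_n(\vt)=2\sqrt n(s_\vt-s_\theta)$.

\noindent(a) If the Gram matrix of $x_n(\vt_{n1}),\ldots,x_n(\vt_{nk})$ converges to $\Gamma$, then under $P_\theta$ the vector $(\log L_{tn}(\vt_{ni}))_{i\le k}$ converges in law to a normal vector with means $-t\Gamma_{ii}/2$ and covariance $t\Gamma$.

\noindent(b) For each $B$, the variables $L_{tn}(\vt)$ with $\|x_n(\vt)\|\le B$ are uniformly integrable under $P_\theta$.

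\noindent(c) Let $X_n(\vt)$ be data-dependent variables with values in a Hilbert space, uniformly integrable under $\rho_n\otimes P_\theta$ for nonrandom probabilities $\rho_n$. As $k\to\infty$, the average of $X_n$ over $k$ independent draws from $\rho_n$ tends to $\int X_n\,d\rho_n$ in $L^1$, uniformly in $n$.
\end{lemma}

\begin{proof}
(a) For bounded $\|x_n(\vt)\|$, C1 gives $R(\theta,\vt)=o(1/n)$. By Lemma \ref{L1}, $l_\vt=\log(g_\vt/g_\theta)$ has mean $-\|x_n(\vt)\|^2/(2n)+o(1/n)$. The last inequality in (\ref{point}) gives $E_\theta l_\vt l_{\vt'}=x_n(\vt)\cdot x_n(\vt')/n+o(1/n)$. Also $E_\theta l_\vt^21\{|l_\vt|>\epsilon\}\le R/(1-e^{-\epsilon})$. Apply the Lindeberg central limit theorem.

(b) By Lemma \ref{L1}, $E_\theta L_{tn}1\{L_{tn}>e^z\}=P_\vt(\log L_{tn}>z)\le\{tnK(\vt,\theta)+2\}/z\le C/z$.

(c) Truncating at level $B$ bounds the error by $B/\sqrt k+2E\|X_n\|1\{\|X_n\|>B\}$.
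\end{proof}

\begin{lemma}\label{L8}
Suppose that $\pi\{B(\vt,r)\}\asymp r^d$ for some $d>0$, uniformly in $\vt\in\Theta$ and $r\le2$. Then (\ref{ui}) holds at every $\theta$.
\end{lemma}

\begin{proof}
Put $\tilde\pi=n^{d/2}\pi$, $B_t=B(\theta,t/\sqrt n)$ and $Z=\int L_n\,d\tilde\pi$. The Hellinger bound on total variation gives
\begin{equation}\label{tv}
E_\theta|L_n(\vt)-L_n(\vt')|\le2\sqrt n\,h(\vt,\vt').
\end{equation}
Since $L_n(\theta)=1$, Markov's inequality gives $P_\theta\{Z<\tilde\pi(B_\delta)/2\}\le4\delta$. Hence $P_\theta(Z<z)\le Cz^{1/d}$.

For $t\ge5$, let $Z_1,Z_2,Z_3$ be the integrals of $L_n\,d\tilde\pi$ over $B_t^c$, $B_t\cap\{L_n<e^{-t}\}$ and $B_t\cap\{L_n>e^t\}$. The hypothesis implies C2, and cells of radius $n^{-1/2}$ have bounded $\tilde\pi$-mass. Apply Lemma \ref{L2} to the point mass at $\theta$ and each cell that meets $B_t^c$. Summing gives $E_\theta\sqrt{Z_1}\le Ce^{-t^2/4}$. Clearly $Z_2\le Ct^de^{-t}$.

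For $Z_3$, let $\delta=e^{-t/(2d)}$ and cover $B_t$ by $C(t/\delta)^d$ balls of radius $\delta/\sqrt n$. Let $\vt^\circ$ be the center nearest to $\vt$. Outside an event of probability at most $Ct^de^{-t/2}$, we have $L_n\le e^t/2$ at every center. Then $Z_3\le2\int_{B_t}|L_n(\vt)-L_n(\vt^\circ)|\,d\tilde\pi$, which has mean at most $C\delta t^d$ by (\ref{tv}).

So $P_\theta(Z_1+Z_2+Z_3>e^{-2ct})\le Ce^{-ct}$ for some $c>0$, while $P_\theta(Z<e^{-ct})\le Ce^{-ct/d}$. The expected posterior probability that $\sqrt n\,h(\theta,\vt)$ or $|\log L_n(\vt)|$ exceeds $t$ therefore decays exponentially in $t$, uniformly in $n$.
\end{proof}

\begin{lemma}\label{L9}
Let $\mu$ be a probability on $\ell^2$ with $\int\|x\|^4d\mu<\infty$. Suppose that for every finitely supported $z$, the function $e^{z\cdot x}$ is $\mu$-integrable and the probability $\mu_z\propto e^{z\cdot x}\mu$ has the same total variance $c$. Then $\mu$ is Gaussian.
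\end{lemma}

\begin{proof}
We may assume that $\mu$ has mean zero. Then $\Psi(z)=\log\int e^{z\cdot x}d\mu\ge0$, and $0\le\partial_w^2\Psi\le c\|w\|^2$ for finitely supported $w$. The Laplacian of $\Psi$ in the first $N$ coordinates is $c-r_N$, where
\[
r_N(z)=\sum_{j>N}\Var_{\mu_z}(x_j)\in[0,c].
\]
Let $\xi^N$ be standard normal in the first $N$ coordinates and zero in the others. By the heat equation,
\begin{equation}\label{heat}
\Psi_{\sigma,N}(z):=E\Psi(z+\sigma\xi^N)=\Psi(z)+\frac{c\sigma^2}2-\int_0^\sigma s\,Er_N(z+s\xi^N)\,ds .
\end{equation}
The Cauchy--Schwarz inequality and $\Psi\ge0$ give
\[
r_N(z')\le\Big\{\int\Big(\sum_{j>N}x_j^2\Big)^2d\mu\Big\}^{1/2}e^{\Psi(2z')/2}.
\]
The first factor tends to zero. For $z'=z+s\xi^N$ the second is bounded in probability, because $E\Psi(2z')\le\Psi(2z)+2cs^2$ by (\ref{heat}). Bounded convergence now gives $\Psi_{\sigma,N}(z)\to\Psi(z)+c\sigma^2/2$ as $N\to\infty$.

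For $w$ supported on the first $N$ coordinates, Gaussian integration by parts gives
\[
|\partial_w^3\Psi_{\sigma,N}(z)|=\sigma^{-1}\big|E\{(w\cdot\xi^N)\,\partial_w^2\Psi(z+\sigma\xi^N)\}\big|\le c\|w\|^3/\sigma .
\]
Letting $N\to\infty$, every third difference of $\Psi$ with step $w$ is at most $c\|w\|^3/\sigma$ in absolute value. Since $\sigma$ is arbitrary, $\Psi$ is quadratic on every line. Thus every finite linear combination of the coordinates is normal under $\mu$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\hspace*{-1.5em}Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In \emph{Second International Symposium on Information Theory}, 267--281.

Aminian, G., Bu, Y., Toni, L., Rodrigues, M. and Wornell, G. (2021). An exact characterization of the generalization error for the Gibbs algorithm. \emph{Advances in Neural Information Processing Systems} 34.

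Ando, T. (2007). Bayesian predictive information criterion for the evaluation of hierarchical Bayesian and empirical Bayes models. \emph{Biometrika} 94, 443--458.

Bialek, W., Nemenman, I. and Tishby, N. (2001). Predictability, complexity, and learning. \emph{Neural Computation} 13, 2409--2463.

Clarke, B. S. and Barron, A. R. (1990). Information-theoretic asymptotics of Bayes methods. \emph{IEEE Transactions on Information Theory} 36, 453--471.

Dovbysh, L. N. and Sudakov, V. N. (1982). Gram--de Finetti matrices. \emph{Zapiski Nauchnykh Seminarov LOMI} 119, 77--86.

Haussler, D. and Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. \emph{Annals of Statistics} 25, 2451--2492.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Annals of Statistics} 1, 38--53.

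Marstrand, J. M. (1964). The $(\varphi,s)$ regular subsets of $n$-space. \emph{Transactions of the American Mathematical Society} 113, 369--392.

Ninomiya, Y. (2015). Change-point model selection via AIC. \emph{Annals of the Institute of Statistical Mathematics} 67, 943--961.

Novikov, A., Kordzakhia, N. and Ling, T. (2014). On moments of Pitman estimators: the case of fractional Brownian motion. \emph{Theory of Probability and Its Applications} 58, 601--614.

Plummer, M. (2002). Discussion of the paper by Spiegelhalter et al. \emph{Journal of the Royal Statistical Society B} 64, 620.

Plummer, M. (2008). Penalized loss functions for Bayesian model comparison. \emph{Biostatistics} 9, 523--539.

Schwarz, G. (1978). Estimating the dimension of a model. \emph{Annals of Statistics} 6, 461--464.

Spiegelhalter, D. J., Best, N. G., Carlin, B. P. and van der Linde, A. (2002). Bayesian measures of model complexity and fit. \emph{Journal of the Royal Statistical Society B} 64, 583--639.

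van der Linde, A. (2012). A Bayesian view of model complexity. \emph{Statistica Neerlandica} 66, 253--271.

Walker, S. (2004). New approaches to Bayesian consistency. \emph{Annals of Statistics} 32, 2028--2043.

Wang, C. and Yang, Y. (2026). PAC-Bayes bounds for Gibbs posteriors via singular learning theory. arXiv:2604.17219.

Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.

Watanabe, S. (2010). Equations of states in singular statistical estimation. \emph{Neural Networks} 23, 20--34.

Wu, Y. and Verd\'u, S. (2011). MMSE dimension. \emph{IEEE Transactions on Information Theory} 57, 4857--4879.

Zhou, S. (2020). Posterior averaging information criterion. arXiv:2009.09248.

\endgroup
\end{document}
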